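# A SHORT PROOF OF THE NO-FREE-LUNCH THEOREMS FOR OFF-TRAINING-SET ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert's no-free-lunch theorems say that, uniformly averaged over targets or over priors, all learning algorithms have the same distribution of off-training-set (OTS) cost. They assume finitely many labels, homogeneous loss and test noise, and a vertical likelihood. The uniform average over priors also needs finitely many targets. This paper obtains all eight theorems and their two corollaries, at full strength, from one identity. With r labels, shift a target's labels cyclically wherever it can be tested. The r resulting targets have the same likelihood, and their probabilities of any given cost have a sum that does not depend on the algorithm. The identity passes unchanged to an arbitrary prior, and the theorems follow by averaging. For noise-free binary targets the shift is the familiar pairing argument. The simplification comes from applying it to priors before taking any average.

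*"The contrary of every matter of fact is still possible."* – David Hume, *An Enquiry Concerning Human Understanding*, Section IV.

## INTRODUCTION

The no-free-lunch (nfl) theorems are often presented as a counting exercise: among the functions that fit a training set, each label occurs equally often at an unseen input. The theorems of [Wolpert 1995, 1996] say more. They allow stochastic targets, stochastic algorithms, noise and active sampling, and they determine the whole distribution of the cost. The last of them averages a posterior probability over all priors. That is an average of ratios, and counting targets does not by itself evaluate it. Can the full collection be proved as briefly as the counting case?

This paper gives such a proof. Suppose that there are r labels, and that for every guess exactly Λ(c) of them incur cost c. Suppose that any test noise is homogeneous, that the likelihood depends on the target only at the training inputs, and that testing avoids those inputs. The result is that for every algorithm the probability of cost c is

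  Λ(c) / r.

This holds on a uniform average over targets, and under the uniform prior. For function targets on a finite input space, it also holds on a uniform average over priors. In each case one may condition on the training set or only on its size. These are theorems 1–8 and corollaries 1 and 2 of [Wolpert 1995]. I write W1, W2, ... for the theorems of that paper.

Section 1 fixes the formalism. Section 2 gives the proof, which uses no earlier nfl result, and compares it with earlier proofs. Section 3 recovers two more of Wolpert's theorems from the same calculation. Section 4 concludes.

The formalism and the nfl statements are Wolpert's. Counting and symmetry arguments for special cases appear in [Schaffer 1994, Rao et al. 1995, Sterkenburg and Grünwald 2021, Ebtekar et al. 2026]. Two earlier ideas are closest to this paper. One is to pair a Boolean target with the target whose unseen label is flipped. See the proof of theorem 5.1 in [Shalev-Shwartz and Ben-David 2014], and [Daga and Ramu 2026], who also credit Franco. The other is to permute the off-training-set indices of a prior, which is one step in appendix A of [Wolpert 1995]. For search, putting the symmetry ahead of the averages is advocated in [Rowe et al. 2009].

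## 1. THE FORMALISM

The setting is Wolpert's extended Bayesian formalism.

1) The input space X is countable. The label space Y has r < ∞ elements, which I name by the integers mod r. Neither the loss nor the noise need respect this addition.

2) A target t gives a distribution p_t(y | x) of test labels at each input x. Fix one of two kinds of target.

- A *stochastic target* f has a probability vector f(x, ·) at each x, and p_f(y | x) = f(x, y).
- A *function target* is a map φ: X → Y, and p_φ(y | x) = N(y | x, φ(x)) for a fixed test noise N.

3) The noise is *homogeneous* if, for each x, the sum Σ_a N(y | x, a) over labels a is independent of y. Summing over y shows that it then equals 1. Hypotheses on the noise concern function targets only.

4) A training set d is a list of m input-label pairs, and d_X is its set of inputs. The likelihood P(d | t) is *vertical* if it takes the same value on any two targets that agree on d_X.

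5) The test input q is drawn from a distribution P(q | d). Testing is *OTS* if P(q | d) = 0 for all q in d_X.¹

6) A learning algorithm draws a hypothesis h from a distribution P(h | d), and then draws its guess z at q from a probability vector h(q, ·). Write g(z | d, q) = ∫ h(q, z) P(dh | d) for the resulting distribution of the guess.

7) If the guess is z and the test label is y, the cost is C = L(z, y). The loss L is *homogeneous* if, for each c, the number Λ(c) of labels y with L(z, y) = c is independent of z. Zero-one loss is an example.²

8) Given t, d and q, the guess and the test label are drawn independently. So

  (1.1) P(c | t, d) = Σ_{q,z} P(q | d) g(z | d, q) Σ_{y: L(z,y)=c} p_t(y | q).

9) A prior α is a probability distribution over targets. It gives

  P(d | α) = ∫ P(d | t) α(dt),  P(c, d | α) = ∫ P(d | t) P(c | t, d) α(dt).

The two distributions of interest are

  P(c | m, α) = Σ_d P(c, d | α),  P(c | d, α) = P(c, d | α) / P(d | α).

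The second is defined when P(d | α) > 0. When α is the point mass at t, the first is written P(c | t, m).

10) The *uniform* distribution u over targets is the product over x of the uniform distribution on the simplex of probability vectors (stochastic targets) or on Y (function targets). For function targets with X finite, the priors themselves form a simplex. The *uniform average over priors* uses normalized volume on it.

## 2. THE NO-FREE-LUNCH THEOREMS

Fix d. For k in Y, let t + k be the target obtained from t by adding k to the label at every input x with P(x | d) > 0. That is, at those inputs φ(x) becomes φ(x) + k, or f(x, y) becomes f(x, y − k). Other inputs are left alone. For a prior α, let α + k be the distribution of t + k when t is drawn from α. I call these maps the *shifts* for d.

### i) Averaging over targets

**Lemma 1** For homogeneous loss and noise, every algorithm and every target t satisfy

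  (2.1) Σ_k P(c | t + k, d) = Λ(c).

**Proof.** If P(q | d) > 0, then Σ_k p_{t+k}(y | q) is either Σ_a f(q, a) or Σ_a N(y | q, a). Both equal 1. So summing (1.1) over the r shifts of t gives Σ_{q,z} P(q | d) g(z | d, q) Λ(c) = Λ(c). QED.

At each input, a shift permutes Y or permutes the coordinates of a simplex. It therefore preserves u, and the r terms of (2.1) have the same uniform average. This proves the following.

**Theorem 1** For homogeneous loss and noise, any algorithm, any d and any test distribution, the uniform average over targets of P(c | t, d) is Λ(c) / r.

### ii) Averaging over priors

**Lemma 2** For homogeneous loss and noise, a vertical likelihood and OTS testing, every algorithm and every prior α satisfy

  (2.2) Σ_k P(c, d | α + k) = Λ(c) P(d | α),

  (2.3) Σ_k P(c | d, α + k) = Λ(c), provided P(d | α) > 0.

**Proof.** The shifts change nothing on d_X, so P(d | t + k) = P(d | t). Hence

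  P(d | α + k) = P(d | α) and P(c, d | α + k) = ∫ P(d | t) P(c | t + k, d) α(dt).

Summing the second equation over k and using (2.1) gives (2.2). Dividing by the common value in the first equation gives (2.3). QED.

Now let the prior α be random.³ Call it *shift-invariant* if α + k has the same distribution as α, for every d and k. Then the r terms on the left of (2.3) have equal averages, so each averages to Λ(c) / r. Likewise, by (2.2), the average of P(c, d | α) is Λ(c) / r times the average of P(d | α). Sum this last statement over d, using Σ_d P(d | α) = 1. This proves the following.

**Theorem 2** Assume homogeneous loss and noise, a vertical likelihood and OTS testing. For any algorithm and any shift-invariant random prior α, the average of P(c | m, α) is Λ(c) / r. So is the average of P(c | d, α), for each d such that P(d | α) > 0 almost surely.

Three random priors are shift-invariant:

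(a) The point mass at a target drawn from u, because shifts preserve u.

(b) The fixed prior u, for the same reason.

(c) A uniformly chosen prior over function targets, with X finite. A shift permutes the targets, so it permutes the coordinates of α and preserves volume.

Substituting these gives all of the nfl theorems.

| Quantity equal to Λ(c) / r | From | Stochastic targets | Function targets |
|---|---|---|---|
| Uniform average of P(c ∣ t, d) | Theorem 1 | W1 | W4 |
| Uniform average of P(c ∣ t, m) | Theorem 2, (a) | W2 | W5 |
| P(c ∣ d, u) | Theorem 2, (b) | W3 | W6 |
| P(c ∣ m, u) | Theorem 2, (b) | Corollary 1 | Corollary 2 |
| Uniform average of P(c ∣ m, α) | Theorem 2, (c) | | W7 |
| Uniform average of P(c ∣ d, α) | Theorem 2, (c) | | W8 |

The positivity condition in theorem 2 only asks that the quantity being averaged exist. In case (c) it holds as soon as P(d | φ) > 0 for one φ, since almost every α gives weight to every φ. Wolpert's proof of W8 assumes P(d | φ) > 0 for all φ. Here exactly noise-free training data need no separate treatment.

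This completes the proof. Nothing below is needed for it.

### iii) Examples

**Example 1.** Take X = {1, 2}, Y = {0, 1}, noise-free function targets and zero-one loss. Let α_{ab} be the prior weight of the function with values a and b. An algorithm sees label 0 at input 1 and guesses 0 at input 2. Its posterior probability of error is α_{01} / (α_{00} + α_{01}). The shift turns this into α_{00} / (α_{00} + α_{01}). The two ratios sum to 1, so each has uniform average 1/2.

**Example 2.** Take r = 2 and the hypotheses of lemma 2, and fix d. For P(d | α) > 0, let Δ(α) be the value of E(C | d, α) for algorithm A minus its value for algorithm B. By (2.3), Δ(α + 1) = −Δ(α). The shift therefore matches each prior at which A wins with one at which B wins by the same margin. By (2.1), the same is true of targets.

For larger r, wins must be weighted by their margins. Take r = 3, noise-free function targets, zero-one loss and a single OTS test input. Guessing 0 beats uniform guessing by 2/3 on a third of the targets, and loses by 1/3 on the rest.

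### iv) On earlier proofs

The only earlier proof of the full collection that I know is Wolpert's. It begins by averaging over targets. It then factors integrals into parts on and off d_X for W2 and W3, repeats the argument for W4–W6, and integrates over the simplex for W7. For W8 it splits each target in two and changes variables in the integral of a ratio. It then applies W4, and fixes an unknown function of d by normalization.

The shortest proofs that I know are the pairing in [Daga and Ramu 2026] and the count in [Ebtekar et al. 2026]. They treat noise-free function targets under the uniform distribution, where unseen labels are uniform and independent of the data. That independence is also what Wolpert's factorization expresses. It reaches W7 because P(c | m, α) is linear in α. But it fails under almost every individual prior, and P(c | d, α) is not linear in α. So on that route W8 needs a further argument.

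Lemma 2 holds for every prior, however strongly the prior couples different inputs. No independence or factorization is needed, and W8 takes the same single step as the other theorems. I claim no gain for the noise-free Boolean average over targets taken alone, where the proof reduces to the known pairing. The gain is that one argument of about that size now proves the whole collection.

## 3. NON-HOMOGENEOUS LOSS AND EMPIRICAL ERROR

This section assumes homogeneous noise, a vertical likelihood, OTS testing and the uniform prior u.

### i) Non-homogeneous loss

For an arbitrary loss, let Λ_z(c) be the number of labels y with L(z, y) = c. The proofs of (2.1) and (2.2) go through with Λ(c) replaced by Σ_{q,z} P(q | d) g(z | d, q) Λ_z(c). Put α = u in (2.2), use u + k = u, and sum over d. This gives

  P(c | m, u) = (1/r) Σ_z P(z | m, u) Λ_z(c),

where P(z | m, u) = Σ_{d,q} P(d | u) P(q | d) g(z | d, q) is the overall distribution of the guess. The algorithm enters only through that distribution. This is W13.

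### ii) Empirical error

Let the loss be homogeneous, and let s be the empirical error, a function of h and d. Given d, the hypothesis is independent of the pair (t, q). So conditioning on s as well only replaces the algorithm P(h | d) by the algorithm P(h | d, s). Theorem 2 with prior (b) then gives P(c | s, d, u) = Λ(c) / r wherever this is defined. This is W15.

## 4. CONCLUSIONS AND FUTURE WORK

Under the hypotheses of lemma 2 and for a fixed training set, all algorithms already tie in total over the r shifts of any one prior. The nfl theorems follow because their uniform averages do not distinguish a prior from its shifts. Two questions are not addressed here.

1) Shift-invariance is sufficient for theorem 2. For a given likelihood, what condition is necessary as well?

2) The matching in example 2 depends on d. When does such a matching exist for distributions conditioned only on m?

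## FOOTNOTES

1. As in [Wolpert 1995], OTS testing presupposes that every training set that can occur leaves some input to test. Training sets that no target can produce are dropped from sums over d.

2. W1–W8 concern the cost C. Their conclusions about expected values carry over to the generalization error C′ = E(C | t, h, d), by iterated expectation. The full distribution of C′ can depend on the algorithm. With noise-free binary function targets, zero-one loss and one test input, a fair-coin hypothesis always has C′ = 1/2, while a constant guess has C′ equal to 0 or 1.

3. Likelihoods are measurable in t, and "random prior" means that α(A) is a random variable for each measurable set A of targets. All sums and integrals interchanged in the proof have non-negative terms.

## REFERENCES

Daga, M., and Ramu, S. P. (2026). Which functions do neural networks get wrong? A census of small networks on Boolean functions. arXiv:2612.44259, section 3.2.

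Ebtekar, A., Hutter, M., and Sutherland, D. J. (2026). Understanding generalization requires universal induction. arXiv:2609.34458, section 2.

Rao, R. B., Gordon, D., and Spears, W. (1995). For every generalization action, is there really an equal and opposite reaction? *Proceedings of the 12th International Conference on Machine Learning*, 471–479.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting no free lunch. *Evolutionary Computation* 17, 117–129.

Schaffer, C. (1994). A conservation law for generalization performance. *Proceedings of the 11th International Conference on Machine Learning*, 259–265.

Shalev-Shwartz, S., and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Sterkenburg, T. F., and Grünwald, P. D. (2021). The no-free-lunch theorems of supervised learning. *Synthese* 199, 9979–10015.

Wolpert, D. H. (1995). Off-training set error and a priori distinctions between learning algorithms. Santa Fe Institute working paper. Theorem numbers above refer to this version.

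Wolpert, D. H. (1996). The lack of a priori distinctions between learning algorithms. *Neural Computation* 8, 1341–1390.
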